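# Strong Convergence and the Exact Last-Iterate Rate of the Regularized Popov Method for Hierarchical Variational Inequalities with a Nonsmooth Upper Level

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the inertial regularized Popov method of Wang, Gao and Jiang in Hilbert space. The lower-level problem is solvable, monotone and Lipschitzian. The upper-level mapping is only assumed to be everywhere defined and strongly monotone, and its step is clipped unless it is generalized Lipschitzian. We prove strong convergence for all regularization parameters with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and all summable inertial terms. We obtain rates when, in addition, the increments of $1/\alpha_n$ are eventually small enough and the inertial terms are $O(\alpha_n^{3/2})$. For $\alpha_n=c/n$ with $c$ large, a computable selection of the iterates has lower-level residual $O(1/n)$. If both projections are onto the feasible set and the step size is a sufficiently small constant, the last iterate has residual $O(\alpha_n\sqrt{\ln(1/\alpha_n)})$. An example with a hemicontinuous, generalized Lipschitzian upper level shows that this order is exact for the method.

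**Keywords:** hierarchical variational inequality; Popov's method; iterative regularization; nonsmooth mapping; last-iterate rate

**MSC:** 47H05; 47J20; 65K15

## 1. Introduction

Throughout, $\mathcal C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$. For $A:\mathcal H\to\mathcal H$, write
$$S=VI(A,\mathcal C)=\{x\in\mathcal C:\langle Ax,w-x\rangle\ge0\ \ \forall w\in\mathcal C\}.$$
Given a second mapping $F$, the hierarchical variational inequality problem (HVIP) asks for $w^*\in S$ with
$$\langle Fw^*,z-w^*\rangle\ge0\qquad\forall z\in S.\tag{1}$$
We take $A$ monotone and Lipschitzian, and $F$ strongly monotone. We measure the lower-level error at $w\in\mathcal C$ by the residual
$$r(w)=\operatorname{dist}\big(0,Aw+N_{\mathcal C}(w)\big),$$
where $N_{\mathcal C}$ is the normal cone.

Korpelevich's method [1] evaluates $A$ twice per iteration. Popov [2] reduced this to once, with the scheme
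$$z_n=P_{\mathcal C}(w_n-\lambda Az_{n-1}),\qquad w_{n+1}=P_{\mathcal C}(w_n-\lambda Az_n).$$
Malitsky and Semenov [3] used a half-space in the second projection, and Hieu, Anh and Muu [4] made the step size adaptive. Hieu and Moudafi [5] solved (1) for Lipschitzian $F$ by adding a vanishing term $\alpha_nF$.

Following [6], Wang, Gao and Jiang [7] added multi-step inertia and allowed $F$ to be hemicontinuous and generalized Lipschitzian. Their Theorem 1 gives strong convergence, without a rate, when the inertial terms are summable and $o(\alpha_n)$ and
$$\sum\alpha_n=\infty,\qquad\sum\alpha_n^2<\infty,\qquad(\alpha_{n+1}-\alpha_n)/\alpha_n^2\to0.\tag{2}$$

Rates have been studied in several related settings. Sabach and Shtern [8] obtained a lower-level rate $O(1/n)$ in bilevel optimization with a smooth strongly convex upper level. Residual rates for anchored Popov schemes, where $Fw=w-w_0$, are given in [9,10]. For the HVIP, gap functions at averaged iterates are bounded in [11–13], and in [14] also for nonsmooth mappings.

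The closest results are those of Boţ, Chenchene and Hulett [15] and of Boţ, Chenchene, Csetnek and Hulett [16]. The accelerated method of [16] has last-iterate residual $O(n^{-p})$ for $\alpha_n\sim n^{-p}$ with $0<p<1$, and $O(\sqrt{\ln n}/n)$ for $p=1$. Its weighted averages converge weakly. It needs a Fitzpatrick-gap summability condition and boundedness assumptions, and it treats the non-Lipschitzian part of the upper level by a resolvent. It allows a merely monotone upper level, which we do not.

In this article, $F$ is only evaluated, once per iteration, and may be discontinuous. None of the following results needs a geometric condition on $S$.

1. Strong convergence holds for $\alpha_n\to0$, $\sum\alpha_n=\infty$ and summable inertial terms. With clipping, $F$ needs no growth condition. This contains [7, Theorem 1] (Theorem 1).
2. Under the parameter condition (C6) below, the residual is $O(\alpha_n)$ in mean square over about $1/\alpha_n$ consecutive iterations. This covers the unmodified algorithm of [7]. The choice $\alpha_n=c/n$ with $c$ large, which (2) excludes, gives a strongly convergent output with residual $O(1/n)$ (Theorem 2 and Corollary 1).
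3. Under (C6), with two projections onto $\mathcal C$ and a small constant step size, $r(w_n)=O(\alpha_n\sqrt{\ln(1/\alpha_n)})$ (Theorem 3).
4. This last order is attained by the method within the problem class of [7] (Theorem 4).

To our knowledge, earlier residual bounds of these orders require the upper level to be Lipschitzian or to be treated implicitly. Our main tool is an inequality that compares the displacements over $k$ and $2k$ iterations (Lemma 6).

Section 2 collects preliminaries. Section 3 contains the algorithm and the upper bounds, Section 4 the example, and Section 5 the conclusions.

## 2. Preliminaries

The letters $c$ and $M$, and the symbols $\lesssim$ and $O(\cdot)$, involve positive constants that may change from line to line. These may depend on the problem and on the run of the algorithm, but not on the indices $j,k,m,n$. Estimates along a run are meant for all sufficiently large iteration indices.

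**Definition 1.** A mapping $F:\mathcal H\to\mathcal H$ is

- *$\gamma$-strongly monotone*, with $\gamma>0$, if $\langle Fw-Fz,w-z\rangle\ge\gamma\|w-z\|^2$ for all $w,z$, and *monotone* if this holds with $\gamma=0$;
- *generalized Lipschitzian* if $\|Fw-Fz\|\le M(1+\|w-z\|)$ for all $w,z$;
- *hemicontinuous* if $F(w+th)\rightharpoonup Fw$ as $t\to0$, for all $w,h$.

We use the following standard facts [17,18].

- Every monotone operator has a maximal monotone extension. A monotone operator with domain $\mathcal H$ is locally bounded, and it is maximal if it is single-valued and hemicontinuous.
- The sum of two maximal monotone operators, one of which has domain $\mathcal H$, is maximal monotone. A maximal monotone, strongly monotone operator has exactly one zero.
- If $A$ is monotone and continuous on a nonempty closed convex set $\mathcal K$, then $A+N_{\mathcal K}$ is maximal monotone. Moreover, $VI(A,\mathcal K)$ is the closed convex set $\{x\in\mathcal K:\langle Aw,w-x\rangle\ge0\ \forall w\in\mathcal K\}$ (Minty's lemma).

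Let $S$ be nonempty, closed and convex, and let $F$ be $\gamma$-strongly monotone. Let $\bar F$ be $\gamma I$ plus a maximal monotone extension of $F-\gamma I$. Then $\bar F+N_S$ has a unique zero $w^*$. Fix $f^*\in\bar Fw^*$ with
$$\langle f^*,z-w^*\rangle\ge0\qquad\forall z\in S,\tag{3}$$
and put $h(u)=\langle Fu-f^*,u-w^*\rangle\ge\gamma\|u-w^*\|^2$.

**Remark 1.** If $F$ is hemicontinuous, then $\bar F=F$ and $w^*$ is the solution of (1). In general, $w^*$ is the unique point of $S$ with $\langle Fz,z-w^*\rangle\ge0$ for all $z\in S$. Indeed, $\langle Fz,z-w^*\rangle\ge\gamma\|z-w^*\|^2$ on $S$, and testing at the midpoint of $w^*$ and another such point gives uniqueness. We call $w^*$ the solution of the HVIP in both cases.

The first lemma is a form of the classical quasi-boundedness of monotone operators [19]. The second is a variant of Chung's lemma [20].

**Lemma 1.** *There is $M$ such that $\|Fu\|\le M(1+h(u))$ for all $u\in\mathcal H$.*

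**Proof.** Let $\|F\|\le M_0$ on the closed ball of radius $r_0>0$ about $w^*$. For a unit vector $e$, monotonicity at $u$ and $w^*+r_0e$ gives
$$r_0\langle Fu,e\rangle\le h(u)+(\|f^*\|+M_0)\|u-w^*\|+M_0r_0.$$
Take the supremum over $e$ and use $\|u-w^*\|\le1+h(u)/\gamma$. ∎

**Lemma 2.** *Let $0<\alpha_n\to0$, $0<\kappa<\kappa'$, $0<p\le1$ and $b_n\ge0$. Suppose that, for large $n$,*
$$|\alpha_{n+1}^{-1}-\alpha_n^{-1}|\le\kappa,\qquad b_{n+1}\le(1-\kappa'\alpha_n)b_n+M\alpha_n^{1+p}.$$
*Then $b_n=O(\alpha_n^p)$.*

**Proof.** We have $\alpha_{n+1}^p\ge\alpha_n^p(1+\kappa\alpha_n)^{-p}\ge(1-\kappa\alpha_n)\alpha_n^p$. Hence, for large $n$ and $M'\ge M/(\kappa'-\kappa)$, the bound $b_n\le M'\alpha_n^p$ passes from $n$ to $n+1$. ∎

## 3. Main Results

We work under the following conditions.

- **(C1)** $A$ is $L$-Lipschitzian on $\mathcal H$ and monotone on $\mathcal C$, and $S\ne\emptyset$.
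- **(C2)** $F:\mathcal H\to\mathcal H$ is $\gamma$-strongly monotone.
- **(C3)** $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- **(C4)** $\sigma_n\ge0$ and $\sum\sigma_n<\infty$.
- **(C5)** Either $0<\delta_n\to0$ and $\delta_n/\alpha_n\to\infty$, or $F$ is generalized Lipschitzian and $\delta_n\equiv\infty$.

The choice $\delta_n=\sqrt{\alpha_n}$ is always admissible.

**Algorithm 1.** Choose $\lambda_1>0$, $\mu\in(0,\sqrt2-1)$ and $w_1,z_0\in\mathcal H$. For $n\ge1$, perform the following steps.

*Step 1.* Choose $u_n$ with $\|u_n-w_n\|\le\sigma_n$, and set
$$\beta_n=\lambda_n\min\{\alpha_n,\delta_n/\|Fu_n\|\},\qquad y_n=u_n-\beta_nFu_n.$$

*Step 2.* Set
$$z_n=P_{\mathcal C}(y_n-\lambda_nAz_{n-1}),\qquad\zeta_n=y_n-\lambda_nAz_{n-1}-z_n,\qquad T_n=\{w:\langle\zeta_n,w-z_n\rangle\le0\}.$$

*Step 3.* With $\mathcal C_n=T_n$ or $\mathcal C_n=\mathcal C$, set
$$w_{n+1}=P_{\mathcal C_n}(y_n-\lambda_nAz_n),\qquad\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|z_n-z_{n-1}\|}{\|Az_n-Az_{n-1}\|}\Big\}.$$
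A quotient with zero denominator is read as $+\infty$.

**Remark 2.** The algorithm of [7] is the case $\mathcal C_n=T_n$, $\delta_n=\infty$ and $u_n=w_n+\sum_i\theta_{i,n}(w_{n+1-i}-w_{n-i})$, with $\sigma_n=\sum_i\sigma_{i,n}$ in the notation used there.

Clipping cannot simply be omitted for general $F$. Take $\mathcal C=\mathbb R$, $A=0$, $Fw=w+w^3$, $\lambda_1=1$, $\alpha_n=1/n$, $u_n=w_n$ and $w_1=2$. Without clipping, induction gives $w_n^2\ge3n$ and $|w_{n+1}|\ge2|w_n|$.

The step sizes decrease to a limit $\lambda\ge\min\{\lambda_1,\mu/L\}>0$. Put $\mu_0=\sqrt2-1$ and
$$s_n=z_n-w_{n+1},\qquad q_n=w_n-y_n,\qquad G_n=\|y_n-z_n\|^2+\|s_n\|^2+\|s_{n-1}\|^2.$$
Then $z_n-z_{n-1}=(z_n-y_n)-q_n-s_{n-1}$. Since $\zeta_n\in N_{\mathcal C}(z_n)$, the computable number $R_n=\|Az_n+\zeta_n/\lambda_n\|$ satisfies
$$r(z_n)^2\le R_n^2\lesssim G_n+\|q_n\|^2.\tag{4}$$

**Lemma 3.** *Under (C1), for large $n$ and all $x\in\mathcal C$,*
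$$\|w_{n+1}-x\|^2+\mu_0\|s_n\|^2+cG_n\le\|y_n-x\|^2+\mu_0\|s_{n-1}\|^2-2\lambda_n\langle Az_n,z_n-x\rangle+M\|q_n\|^2,$$
*with $c$ and $M$ independent of $x$.*

**Proof.** We have $x\in\mathcal C\subset\mathcal C_n\subset T_n$. The projection inequality for $w_{n+1}$, together with $\langle\zeta_n,s_n\rangle\ge0$, gives
$$\|w_{n+1}-x\|^2\le\|y_n-x\|^2-\|y_n-z_n\|^2-\|s_n\|^2-2\lambda_n\langle Az_n,z_n-x\rangle+2\lambda_n\langle Az_n-Az_{n-1},s_n\rangle.$$
Fix $\theta\in(\mu/\mu_0,1)$. Since $\lambda_n/\lambda_{n+1}\to1$, the last term is eventually at most
$$2\theta\mu_0\big(\|y_n-z_n\|+\|s_{n-1}\|+\|q_n\|\big)\|s_n\|.$$
Because $\mu_0^2+\mu_0=1-\mu_0$, this is at most
$$\theta\big(\|y_n-z_n\|^2+\mu_0\|s_{n-1}\|^2+(1-\mu_0)\|s_n\|^2\big)+\|q_n\|\|s_n\|.$$
Young's inequality for the last product finishes the proof. ∎

The next proof compares the iterates directly with $w^*$, in the spirit of Maingé [21], and does not use the regularization path.

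**Theorem 1.** *Under (C1)–(C5), the sequences $w_n,u_n,z_n$ of Algorithm 1 converge strongly to $w^*$. Moreover, $Fu_n$ is bounded, and $\beta_n=\lambda_n\alpha_n$ for large $n$.*

**Proof.** Write $h_n=h(u_n)$. We first check that
$$\beta_n\|Fu_n\|^2=o(1+h_n),\qquad\beta_n(1+h_n)\ge\lambda\alpha_n\quad\text{for large }n.\tag{5}$$
In the first case of (C5), both follow from Lemma 1, since $\beta_n\|Fu_n\|\le\lambda_1\delta_n$ and $\delta_n(1+h_n)/\|Fu_n\|\ge\delta_n/M$. In the second case, $\beta_n=\lambda_n\alpha_n$ and $\|Fu_n\|^2\lesssim1+\|u_n-w^*\|^2\lesssim1+h_n$.

Let $V_n=\|w_n-w^*\|^2+\mu_0\|s_{n-1}\|^2$. Apply Lemma 3 with $x=w^*$. We have $\langle Az_n,z_n-w^*\rangle\ge0$, $\|q_n\|\le\sigma_n+\beta_n\|Fu_n\|$ and
$$\|y_n-w^*\|^2=\|u_n-w^*\|^2-2\beta_n\big(h_n+\langle f^*,u_n-w^*\rangle\big)+\beta_n^2\|Fu_n\|^2.$$
With (5), this gives a sequence $\eta_n\to0$ such that
$$V_{n+1}\le V_n+M\sigma_n(1+V_n)-(cG_n+\beta_nH_n),\qquad H_n=h_n+2\langle f^*,u_n-w^*\rangle-\eta_n.\tag{6}$$

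*Boundedness.* The numbers $H_n$ are bounded below, and they are nonnegative when $\|u_n-w^*\|$ is large. If $V_n$ exceeds a suitable constant, then $\|u_n-w^*\|$ or $\|s_{n-1}\|$ is large, so $cG_n+\beta_nH_n\ge0$. Otherwise (6) bounds $V_{n+1}$ by a constant. Thus
$$1+V_{n+1}\le(1+M\sigma_n)\max\{1+V_n,M\},$$
and $V_n$ is bounded by (C4). Hence $w_n,u_n,z_n$ are bounded, and $q_n\to0$ in both cases of (C5).

*Descent.* Fix $\varepsilon>0$. We claim that there is $c_\varepsilon>0$ such that
$$cG_n+\beta_nH_n\ge c_\varepsilon\alpha_n\quad\text{for all large }n\text{ with }V_n\ge\varepsilon.\tag{7}$$
Otherwise there is a subsequence on which $V_n\ge\varepsilon$ and $\limsup(cG_n+\beta_nH_n)/\alpha_n\le0$. Along it, $G_n\to0$. Therefore $R_n\to0$, $z_n-u_n\to0$ and $\liminf h_n\ge\gamma\varepsilon$. For $x\in\mathcal C$,
$$\langle Ax,x-z_n\rangle\ge\langle Az_n,x-z_n\rangle\ge-R_n\|x-z_n\|.$$
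By Minty's lemma, every weak cluster point of $z_n$ along the subsequence lies in $S$. Then (3) gives $\liminf\langle f^*,u_n-w^*\rangle\ge0$, so $\liminf H_n/(1+h_n)>0$. By (5), $\liminf\beta_nH_n/\alpha_n>0$, a contradiction.

*Convergence.* By (6), (7), (C3) and (C4), $V_j<\varepsilon$ for infinitely many $j$. If $j$ is the last such index before $n$, then $V_n\le\varepsilon+M\alpha_j+M\sum_{i\ge j}\sigma_i$. Hence $\limsup V_n\le\varepsilon$. Thus $V_n\to0$, and $w_n,u_n,z_n\to w^*$. Local boundedness of $F$ at $w^*$ and (C5) give the remaining assertions. ∎

The rates require one more condition.

- **(C6)** $\limsup|\alpha_{n+1}^{-1}-\alpha_n^{-1}|<\gamma\lambda$ and $\sigma_n=O(\alpha_n^{3/2})$.

Under (2), this upper limit is $0$. Whenever (C6) is assumed, we fix $\kappa$ strictly between the upper limit and $\gamma\lambda$. Then $\alpha_{n+1}/\alpha_n\to1$ and $|\alpha_{n+1}-\alpha_n|\lesssim\alpha_n^2$. Theorem 1 also gives $\|q_n\|\lesssim\alpha_n$.

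We compare the algorithm with an implicit sequence, which is used only in the proofs. Let $\mathcal K$ be the intersection of $\mathcal C$ with a closed ball about $w^*$ on which $\bar F$ is bounded. Put $x_1=w^*$, and define $x_{n+1}\in\mathcal K$ by
$$\xi_n:=\frac{x_n-x_{n+1}}{\lambda_n}=a_n+\alpha_nf_n,\qquad a_n\in(A+N_{\mathcal K})x_{n+1},\quad f_n\in\bar Fx_{n+1}.\tag{8}$$
This sequence exists by the facts in Section 2, and $f_n$ is bounded.

**Lemma 4.** *Under (C1)–(C6), we have $\|x_{n+1}-x_n\|+\|a_n\|\lesssim\alpha_n$ and $\|w_n-x_n\|^2\lesssim\alpha_n$. Moreover, $\sum_{j=m}^nG_j\lesssim\alpha_m+\sum_{j=m}^n\alpha_j^2$ for $n\ge m$.*

**Proof.** Take the inner product of
$$\xi_n-\xi_{n-1}=(a_n-a_{n-1})+\alpha_n(f_n-f_{n-1})+(\alpha_n-\alpha_{n-1})f_{n-1}$$
with $x_{n+1}-x_n=-\lambda_n\xi_n$. Monotonicity of $A+N_{\mathcal K}$ and strong monotonicity of $\bar F$ give
$$(1+\gamma\lambda\alpha_n)\|\xi_n\|\le\|\xi_{n-1}\|+M\alpha_n^2.$$
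Lemma 2 with $\kappa<\kappa'<\gamma\lambda$ yields $\|\xi_n\|\lesssim\alpha_n$, which proves the first assertion.

For large $n$ we have $z_n\in\mathcal K$. With $c$ from Lemma 3, monotonicity and Young's inequality give
$$-2\lambda_n\langle Az_n,z_n-x_{n+1}\rangle\le-2\lambda_n\langle a_n,z_n-x_{n+1}\rangle\le-2\lambda_n\langle a_n,y_n-x_{n+1}\rangle+\tfrac c2G_n+M\alpha_n^2.$$
Since $x_{n+1}+\lambda_na_n=x_n-\beta_nf_n$, we also have
$$\begin{aligned}\|y_n-x_{n+1}\|^2-2\lambda_n\langle a_n,y_n-x_{n+1}\rangle&\le\|u_n-x_n-\beta_n(Fu_n-f_n)\|^2\\&\le(1-2\gamma\beta_n)\|u_n-x_n\|^2+M\alpha_n^2\\&\le(1-\gamma\beta_n)\|w_n-x_n\|^2+M\alpha_n^2.\end{aligned}$$
The second line uses strong monotonicity at $u_n$ and $x_{n+1}$, boundedness, and $\|x_{n+1}-x_n\|\lesssim\alpha_n$. The third uses Young's inequality and $\sigma_n^2/\alpha_n\lesssim\alpha_n^2$.

Put $W_n=\|w_n-x_n\|^2+\mu_0\|s_{n-1}\|^2$. Lemma 3 with $x=x_{n+1}$, together with $G_n\ge\|s_{n-1}\|^2$, now gives
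$$W_{n+1}+\tfrac c4G_n\le(1-\gamma\lambda\alpha_n)W_n+M\alpha_n^2.$$
Lemma 2 shows that $W_n\lesssim\alpha_n$. Summation proves the last assertion. ∎

**Theorem 2.** *Under (C1)–(C6), Algorithm 1 satisfies*
$$\sum_{j=m}^nr(z_j)^2\le\sum_{j=m}^nR_j^2\lesssim\alpha_m+\sum_{j=m}^n\alpha_j^2\qquad(n\ge m).$$
*If, in addition, $\operatorname{dist}(x,S)\le Mr(x)^p$ for some $p\in(0,1]$ and all $x\in\mathcal C$ near $w^*$, then $\|w_n-w^*\|^2=O(\alpha_n^p)$.*

**Proof.** The first statement follows from (4) and Lemma 4.

For the second, $x_n\to w^*$, so $N_{\mathcal K}(x_{n+1})=N_{\mathcal C}(x_{n+1})$ eventually. Hence $r(x_{n+1})\le\|a_n\|\lesssim\alpha_n$. Take the inner product of (8) with $x_{n+1}-w^*$. We have $\langle a_n,x_{n+1}-w^*\rangle\ge0$, and (3) gives $\langle f^*,x_{n+1}-w^*\rangle\ge-\|f^*\|\operatorname{dist}(x_{n+1},S)$. Therefore
$$(1+2\gamma\lambda\alpha_n)\|x_{n+1}-w^*\|^2\le\|x_n-w^*\|^2+M\alpha_n^{1+p}.$$
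Apply Lemmas 2 and 4. ∎

**Corollary 1.** *Assume (C1), (C2) and (C5), with $\sigma_n=O(n^{-3/2})$ and $\alpha_n=c_0/n$, where $c_0\gamma\min\{\lambda_1,\mu/L\}>1$. At time $n$, let $\hat z_n$ be an iterate $z_j$ with the least $R_j$ in the last completed block $2^i\le j<2^{i+1}$. Then $\hat z_n\to w^*$ strongly and $r(\hat z_n)=O(1/n)$.*

**Proof.** Conditions (C1)–(C6) hold. The block has $2^i\ge n/4$ elements, and its sum of $R_j^2$ is $O(2^{-i})$ by Theorem 2. Convergence follows from Theorem 1. ∎

If $\gamma$ and $L$ are unknown, the choice $\alpha_n=\ln(n+1)/n$ gives $r(\hat z_n)=O(\ln n/n)$ in the same way.

We turn to the last iterate. **For the rest of this section, assume (C1)–(C6), $\mathcal C_n\equiv\mathcal C$ and $\lambda_1L\le\mu$.** Then $\lambda_n\equiv\lambda$, and $B=\lambda A$ is $\mu$-Lipschitzian. Define
$$\nu_{n+1}=y_n-Bz_n-w_{n+1}\in N_{\mathcal C}(w_{n+1}),\qquad v_n=Bw_n+\nu_n,\qquad d_n=w_n-w_{n+1},$$
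$$t_n=v_n-(y_n-z_n),\qquad\rho_n=\|s_n\|+\|t_n\|+\alpha_n,\qquad\varepsilon_n=-\langle\nu_{n+1},s_n\rangle\ge0.$$
Thus $\lambda r(w_n)\le\|v_n\|$. The number $\varepsilon_n$ is the enlargement error familiar from [22].

The first half of the next proof adapts the residual argument of Cai, Oikonomou and Zheng [23]; see also [24]. The second half shows that the same kind of potential also controls $\varepsilon_n$.

**Lemma 5.** *We have $\|d_n-d_{n-1}\|\lesssim\rho_n+\rho_{n-1}$. Moreover, there are numbers $\Psi_n$ such that*
$$\Psi_{n+1}+\varepsilon_n+\rho_n^2\le\Psi_n+M\alpha_n^2,\tag{9}$$
$$\|v_n\|^2+\|d_{n-1}\|^2\lesssim\Psi_n\lesssim\|d_{n-1}\|^2+\rho_{n-1}^2.\tag{10}$$

**Proof.** Let $e_n=Bw_{n+1}-Bz_n$, so that $\|e_n\|\le\mu\|s_n\|$. The definitions give
$$v_{n+1}=d_n-q_n+e_n,\qquad\dot v_n:=v_{n+1}-v_n=s_n+e_n-t_n,\qquad\zeta_n-\nu_n=e_{n-1}-t_n.\tag{11}$$
In particular, $\|v_{n+1}-d_n\|+\|\dot v_n\|\lesssim\rho_n$, which proves the first assertion. Since $\langle\zeta_n,s_n\rangle\ge0$,
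$$-\langle\nu_n,s_n\rangle\le\langle e_{n-1}-t_n,s_n\rangle.\tag{12}$$

*The residual.* In the identity
$$\langle\dot v_n,d_n\rangle=\langle Bw_{n+1}-Bw_n,d_n\rangle+\langle\nu_{n+1},d_n\rangle+\langle\nu_n,z_n-w_n\rangle-\langle\nu_n,s_n\rangle,$$
the first three terms on the right are nonpositive. By (11) and (12),
$$\begin{aligned}\|v_{n+1}\|^2-\|v_n\|^2&=2\langle\dot v_n,d_n\rangle-2\langle\dot v_n,q_n\rangle+\|e_n\|^2-\|s_n-t_n\|^2\\&\le2\langle e_{n-1},s_n\rangle+\|e_n\|^2-\|s_n\|^2-\|t_n\|^2-2\langle\dot v_n,q_n\rangle.\end{aligned}$$
Set $\Phi_n=\|v_n\|^2+\mu\|s_{n-1}\|^2$. Since $1-2\mu-\mu^2>0$ and $\|q_n\|\lesssim\alpha_n$, Young's inequality gives
$$\Phi_{n+1}+c\rho_n^2\le\Phi_n+M\alpha_n^2.\tag{13}$$

*The error $\varepsilon_n$.* Let $x=(w_{n-1}+z_n)/2\in\mathcal C$ and $b=w_{n+1}-w_{n-1}$. Then $2(w_{n+1}-x)=b-s_n$ and $2(w_{n-1}-x)=-b-s_n$. Monotonicity and the normal cone inequalities give
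$$\langle Bw_{n+1}-Bx,b-s_n\rangle\ge0,\qquad\langle\nu_{n+1},b\rangle\ge0,\qquad\langle v_{n-1}-Bx,-b-s_n\rangle\ge0.$$
Adding these, we obtain
$$\varepsilon_n\le\langle v_{n+1}-v_{n-1},b\rangle+\langle2(Bx-Bw_n)+\dot v_{n-1}-\dot v_n,s_n\rangle-2\langle\nu_n,s_n\rangle.$$
By (11), the vectors $2(x-w_n)=d_{n-1}-d_n+s_n$, $\ v_{n+1}-v_{n-1}$ and $b+v_{n+1}+v_{n-1}$ all have norm $O(\rho_n+\rho_{n-1})$. Using (12) again, we get
$$\varepsilon_n\le\|v_{n-1}\|^2-\|v_{n+1}\|^2+M_1(\rho_n^2+\rho_{n-1}^2)\tag{14}$$
for some $M_1\ge1$. Define
$$\Psi_n=\|v_{n-1}\|^2+\|v_n\|^2+M_1\rho_{n-1}^2+\frac{2M_1+1}{c}\Phi_n,$$
with $c$ from (13). Then (13) and (14) give (9), and (11) gives (10). ∎

Fix a large index $m$, and put
$$\alpha=\alpha_m,\qquad I_m=\Big\{n:\ m-\frac1{2\kappa\alpha}\le n\le m\Big\},\qquad P=\max_{n\in I_m}\Psi_n.$$
Since $1/\alpha_m\le\kappa m+O(1)$, we have $\min I_m\to\infty$. On $I_m$, condition (C6) gives $2\alpha/3\le\alpha_n\le2\alpha$.

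For $n-k,n\in I_m$, let $D_k(n)=k^{-2}\|w_n-w_{n-k}\|^2$. By (10) and Lemma 4,
$$D_k(n)\lesssim P,\qquad D_k(n)\lesssim\alpha/k^2+\alpha^2.\tag{15}$$

**Lemma 6.** *If $1\le k\le\alpha^{-1/2}$ and $n-2k,n\in I_m$, then*
$$D_k(n)\le\frac{k-1}{k+1}D_k(n-k)+\frac2{k+1}\Big[D_{2k}(n)+M\Big(\alpha^2+\frac Pk\Big)\Big].\tag{16}$$

**Proof.** For any sequence $X$, write $\Delta X_j=X_{j+k}-X_j$. Let $n-2k\le j<n-k$. Monotonicity of $F$ and boundedness of $Fu_j$ give
$$\|\Delta u_j-\beta_j(Fu_{j+k}-Fu_j)\|^2\le\|\Delta u_j\|^2+M\alpha^2.$$
Also, $|\Delta\beta_j|\lesssim k\alpha^2\le\alpha^{3/2}$ and $\|\Delta u_j-\Delta w_j\|\lesssim\alpha^{3/2}$, while $\|\Delta w_j\|\lesssim\alpha^{1/2}$ by (15). Consequently,
$$\|\Delta y_j\|^2\le\|\Delta w_j\|^2+M\alpha^2.$$

Put $g_j=y_j-w_{j+1}=Bz_j+\nu_{j+1}$. For every $x\in\mathcal C$ we have $\langle\nu_{j+1},z_j-x\rangle\ge-\varepsilon_j$. Hence $\langle\Delta g_j,\Delta z_j\rangle\ge-\varepsilon_j-\varepsilon_{j+k}$. Insert these bounds into the identity
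$$\|\Delta w_{j+1}\|^2=\|\Delta y_j\|^2-2\langle\Delta g_j,\Delta z_j\rangle-\|\Delta g_j-\Delta s_j\|^2+\|\Delta s_j\|^2.$$
Since $g_j=d_j-q_j$ and $\rho_j\gtrsim\alpha$, we obtain
$$\|\Delta w_{j+1}\|^2+\tfrac12\|\Delta d_j\|^2\le\|\Delta w_j\|^2+M(\varepsilon_j+\rho_j^2+\varepsilon_{j+k}+\rho_{j+k}^2).$$
Sum over the $k$ values of $j$. By (9), the errors total $O(P+k\alpha^2)$. The Cauchy–Schwarz inequality then gives
$$\|w_n-2w_{n-k}+w_{n-2k}\|^2\le k\sum_j\|\Delta d_j\|^2\le2k^3\big[D_k(n-k)-D_k(n)\big]+Mk(P+k\alpha^2).$$
By the parallelogram law, the left side equals $2k^2[D_k(n)+D_k(n-k)-2D_{2k}(n)]$. Rearranging gives (16). ∎

The two weights in (16) add up to exactly one. Each doubling of $k$ therefore costs only an additive error.

**Theorem 3.** *Assume (C1)–(C6), $\mathcal C_n\equiv\mathcal C$ and $\lambda_1L\le\mu$. Then $w_n\to w^*$ strongly and*
$$r(w_n)=O\Big(\alpha_n\sqrt{\ln(1/\alpha_n)}\Big).$$
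*In particular, $r(w_n)=O(\sqrt{\ln n}/n)$ when $\alpha_n=c_0/(n+n_0)$ with $n_0\ge0$ and $c_0\gamma\lambda_1>1$.*

**Proof.** Convergence is Theorem 1. Keep the notation above and put $\Lambda=\ln(1/\alpha)$. Let $k_0\ge2$ be a power of two, to be fixed later. The constants in (17)–(20) do not depend on $k_0$, although the threshold for $m$ does.

Let $K$ be the largest power of two with $K^2\le1/(4\kappa\alpha\Lambda)$. For large $m$, we have $k_0<K\le\alpha^{-1/2}$.

*Step 1: from $K$ down to $k_0$.* Write $\bar D_k(t)=\max_{m-t\le n\le m}D_k(n)$ and $J_k=\lceil k\ln k\rceil$. Apply (16) $J_k$ times. Since $(\frac{k-1}{k+1})^{J_k}\le1/k$ and $D_k\lesssim P$, we get
$$\bar D_k(t)\le\bar D_{2k}(t+kJ_k)+M(\alpha^2+P/k),\tag{17}$$
provided that $m-t-kJ_k-2k\in I_m$.

Use (17) for $k=k_0,2k_0,\dots,K/2$, starting with $t=k_0^3$. The proviso holds for large $m$, because
$$k_0^3+\sum_kkJ_k+2K\le k_0^3+K^2\Lambda\le\frac1{2\kappa\alpha}.$$
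There are $O(\Lambda)$ values of $k$, and $\sum_k1/k\le2/k_0$. Moreover, $D_K\lesssim\alpha^2\Lambda$ by (15). Therefore
$$\bar D_{k_0}(k_0^3)\lesssim\alpha^2\Lambda+P/k_0.\tag{18}$$

*Step 2: from $k_0$ to a single iteration.* The vector $(w_{n-k_0}-w_n)/k_0$ is the mean of $d_{n-k_0},\dots,d_{n-1}$. By Lemma 5, it differs from $d_{n-1}$ by $O(\sum_{i=n-k_0}^{n-1}\rho_i)$. Thus (10) gives
$$\Psi_n\lesssim D_{k_0}(n)+k_0\sum_{i=n-k_0}^{n-1}\rho_i^2.\tag{19}$$
Average this over $m-k_0^3<n\le m$. Each $\rho_i^2$ occurs at most $k_0$ times, and by (9) the sum of those that occur is $O(P+k_0^3\alpha^2)$. Inequality (9) also gives $\Psi_m\le\Psi_n+Mk_0^3\alpha^2$ for these $n$. With (18), we obtain
$$\Psi_m\le M_2\big(P/k_0+\alpha^2\Lambda+k_0^3\alpha^2\big).\tag{20}$$

*Step 3: absorbing $P$.* Fix $k_0\ge8M_2$, and put $\varphi_n=\alpha_n^2\ln(1/\alpha_n)$. The function $x^2\ln(1/x)$ increases near $0$, so $\varphi_n\le4\varphi_m$ on $I_m$. For all large $m$, (20) gives
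$$\frac{\Psi_m}{\varphi_m}\le\frac12\max_{n\in I_m}\frac{\Psi_n}{\varphi_n}+M.$$
Whenever $\Psi_m/\varphi_m$ reaches a new maximum at a large index, it is therefore at most $2M$. Hence $\Psi_m=O(\varphi_m)$, and (10) completes the proof. ∎

## 4. An Example Attaining the Rate

We give an explicit example in place of numerical experiments. It exposes one new direction per iteration, a device due to Nemirovsky and Yudin [25]. A related logarithmic loss, for function values of the subgradient method, was shown in [26]. Here the logarithm comes from rotations with many different frequencies.

**Theorem 4.** *Let $\gamma,\lambda>0$ and $\mu\in(0,\sqrt2-1)$. Let $\alpha_n$ satisfy (C3), $\sup_n|\alpha_{n+1}^{-1}-\alpha_n^{-1}|<\infty$ and $4\gamma\lambda\alpha_n\le1$ for all $n$. Then there exist*

- *a separable Hilbert space $\mathcal H=\mathcal C$,*
- *a monotone linear mapping $A$ with $\lambda\|A\|\le\mu$,*
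- *a hemicontinuous, generalized Lipschitzian, $\gamma$-strongly monotone mapping $F$,*

*and starting points such that Algorithm 1, with $\lambda_1=\lambda$, $u_n=w_n$ and $\delta_n=\infty$, satisfies*
$$\limsup_{n\to\infty}\frac{r(w_n)}{\alpha_n\sqrt{\ln(1/\alpha_n)}}>0.$$

Since $\mathcal C=\mathcal H$, the two choices of $\mathcal C_n$ coincide. The example thus applies to the half-space version as well.

**Proof.** *The mapping $A$.* Since $1/\alpha_m=O(m)$, we can choose $m_l\to\infty$ such that the integer intervals $[m_l-N_l,m_l)$, with $N_l=\lfloor\alpha_{m_l}^{-1/2}\rfloor$, are disjoint and lie in $[1,\infty)$. Let $\omega_0=\min\{\mu,1/20\}$. Put $\omega_n=\omega_0(m_l-n)^{-1/2}$ on the $l$-th interval, and $\omega_n=0$ for the other $n\ge1$.

Let $\mathcal H=\mathbb R\oplus\bigoplus_{n\ge1}(\mathbb C\times\mathbb R)$, regarded as a real Hilbert space. Let $\lambda A$ vanish on the first summand and act on block $n$ by $(a,b)\mapsto(\mathrm i\omega_na,0)$. Then $A$ is skew-adjoint and $\lambda\|A\|\le\mu$. Hence $\lambda_n\equiv\lambda$ and $\beta_n=\lambda\alpha_n$. Let $\mathbf e_n$ equal $(1,2)$ in block $n$ and zero elsewhere.

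*The trajectory.* Start from $w_1=(1,0,0,\dots)$ and $z_0=0$. Run the algorithm with the prescribed values
$$Fw_n=2\gamma w_n+\mathbf e_n.\tag{21}$$
We construct such an $F$ at the end. The first coordinate of $w_n$ is $\tau_n=\prod_{j<n}(1-2\gamma\beta_j)$, which decreases strictly to $0$.

Consider block $n$, and write $\omega=\omega_n$. This block of $w_m$ is zero for $m\le n$. For $m>n$, it equals $-\beta_n\pi_{n,m}(Z_{n,m},2)$, where
$$\pi_{n,m}=\prod_{j=n+1}^{m-1}(1-2\gamma\beta_j),\qquad Z_{n,m}=\prod_{j=n}^{m-1}(1-\mathrm i\omega\chi_j).$$
Here $\chi_j$ is the ratio of the complex coordinates of $z_j$ and $y_j$ in this block. It satisfies
$$\chi_n=1,\qquad\chi_j=1-\frac{\mathrm i\omega X_{j-1}}{1-2\gamma\beta_j}\quad(j>n),\qquad X_j=\frac{\chi_j}{1-\mathrm i\omega\chi_j}.$$
If $|\chi_{j-1}-1|\le3\omega$, then $|\chi_{j-1}|\le1.15$ and $|X_{j-1}-1|\le4.15\,\omega/0.94\le1/4$. Since $1-2\gamma\beta_j\in[1/2,1]$, it follows that $|\chi_j-1|\le3\omega$ and $\operatorname{Im}\chi_j\le-3\omega/4$. By induction, for $j>n$,
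$$1-6\omega^2\le|1-\mathrm i\omega\chi_j|^2=1+2\omega\operatorname{Im}\chi_j+\omega^2|\chi_j|^2\le1.$$
The factor with $j=n$ has squared modulus $1+\omega^2$. Therefore
$$(1-6\omega_n^2)^{m-n}\le|Z_{n,m}|^2\le4.\tag{22}$$
For $m>n$ we have $\langle\mathbf e_n,w_m\rangle=-\beta_n\pi_{n,m}(\operatorname{Re}Z_{n,m}+4)$. Thus
$$\langle\mathbf e_n,w_m\rangle\le0\quad\text{for all }m,n,\qquad\langle\mathbf e_n,w_n\rangle=0.\tag{23}$$
Also, $\|w_m\|^2\le\tau_m^2+8Y_m$, where $Y_1=0$ and $Y_{m+1}=(1-2\gamma\beta_m)^2Y_m+\beta_m^2$. By (C3), $w_m\to0$.

*The residual.* Let $m=m_l$. Uniformly for $m-N_l\le n<m$, we have $\alpha_n/\alpha_m\to1$ and $\pi_{n,m}\to1$ as $l\to\infty$. By (22) and Bernoulli's inequality, $|Z_{n,m}|^2\ge1-6\omega_0^2\ge1/2$. Hence
$$\lambda^2r(w_m)^2\ge\sum_{n=m-N_l}^{m-1}\omega_n^2\beta_n^2\pi_{n,m}^2|Z_{n,m}|^2\gtrsim\alpha_m^2\sum_{t=1}^{N_l}\frac1t\gtrsim\alpha_m^2\ln\frac1{\alpha_m}.$$

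*The mapping $F$.* Define affine functions and positive numbers by
$$\ell_n(w)=\langle\mathbf e_n,w\rangle+\tfrac\gamma2\big(\|w\|^2-\|w-w_n\|^2\big),\qquad\eta_n=\tfrac\gamma2\inf_{j\ne n}(\tau_n-\tau_j)^2.$$
The gradients $\mathbf g_n=\mathbf e_n+\gamma w_n$ are bounded and converge weakly to $0$. Moreover, $\eta_n\to0$, and $\ell_n(w)\to0$ for each $w$. By (23) and $\tau_n\to0$,
$$\ell_n(w_n)-\eta_n\ge\max\{0,\ell_j(w_n)\}\qquad(j\ne n).\tag{24}$$

The set $\Pi=\{p\in[0,1]^{\mathbb N}:\sum p_n\le1\}$ is compact in the product topology. By the limits just noted,
$$Q(w,p)=\sum_n\big(p_n\ell_n(w)-\tfrac12\eta_np_n^2\big)$$
is continuous on $\mathcal H\times\Pi$. It is strictly concave in $p$, so it has a unique maximizer $p(w)$, which depends continuously on $w$.

Put $Uw=\sum_np_n(w)\mathbf g_n$. The mapping $U$ has bounded range. It is monotone, because $Uw$ is a subgradient at $w$ of the convex function $\max_pQ(\cdot,p)$. It is norm-to-weak continuous, because $\mathbf g_n\rightharpoonup0$.

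Finally, (24) is the first-order optimality condition for the $n$-th unit vector to maximize $Q(w_n,\cdot)$ over $\Pi$. Hence $Uw_n=\mathbf g_n$. The mapping $F=\gamma I+U$ satisfies (21) and has all the stated properties. ∎

## 5. Conclusions

The strong convergence theorem of [7] holds without continuity of $F$, without square summability of $\alpha_n$, and without a condition on the increments of $\alpha_n$. Clipping also removes the growth condition on $F$.

Under (C6), the method has the mean-square residual bound of Theorem 2, which gives an output with residual $O(1/n)$ for $\alpha_n=c_0/n$ with $c_0$ large. With two projections onto $\mathcal C$ and $\lambda_1L\le\mu$, the worst-case order of the last-iterate residual is exactly $\alpha_n\sqrt{\ln(1/\alpha_n)}$.

The rates are asymptotic, with constants that depend on the run, and the lower bound concerns this method only. We have not proved the last-iterate upper bound for half-space projections with $\mathcal C\ne\mathcal H$, or for varying step sizes.
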